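# Price of Uncorrelation under parallel repetition: efficiency bounds and extremal games

Claude

*Autonomous unpublished manuscript*

## Abstract

The *Price of Uncorrelation* (PoU) is the factor that a team loses against an adversary when its members must randomize independently. We ask whether a team that has to succeed in many copies of a game at once pays this price in every copy. It need not. Fix the number $t\ge2$ of teammates and let the adversary have $r$ actions. We prove that, up to polylogarithmic factors, PoU exceeds the amortized price per copy by a factor of at most $r^{\gamma(t)}$. The exponent is explicit, with $\gamma(2)=1/2$ and $\gamma(t)=t-\sqrt{2t}+O(1)$. When teammates may have more actions than the adversary, it is optimal, even among games whose amortized price is exactly 1. When all players have equally many actions, the optimal exponent lies between $t-2\sqrt t$ and $\gamma(t)$.

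For games that are symmetric in the adversary's actions, the largest PoU compatible with a bounded amortized price is $r^{(t-1)/2}$ up to polylogarithmic factors, the square root of the worst case. If such a game has at most $m$ actions per player and $m$ is large, a PoU of $m^\alpha$ leaves an amortized price of $m^{\Omega(\alpha^2)}$, and the square is necessary. Finally, in every game with a unique optimal correlated strategy, a PoU above 1 grows exponentially with the number of copies.

## Introduction

Teams whose members share a goal but cannot synchronize their actions are a standard model in security applications. The solution concept for such a team facing an adversary is the Team-maxmin equilibrium (von Stengel and Koller 1997). Basilico et al. (2017) introduced the Price of Uncorrelation to compare it with what the team could guarantee using a correlating device. They proved that, with $n$ players and $m$ actions each, the worst case is exactly $m^{n-2}$.

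Often the team has several tasks, and a single failure is a defeat. For example, the same defenders may protect $k$ sites, each of which is attacked. The correlated value of this combined game is the product of the individual values. In the worst-case instance of Basilico et al., where everybody must match the adversary's action, the Team-maxmin value multiplies too, and the price is $m^{(n-2)k}$. In general, however, each teammate can link *her own* actions across the sites, which requires no communication. How much of the missing correlation can this replace?

To our knowledge, this question has not been studied. Later work bounds PoU in extensive-form games (Celli and Gatti 2018) and in congestion games (Orzech and Rinard 2023). Other work considers an additive gap between two teams (Schulman and Vazirani 2019) and partially shared randomness (Brice, Henzinger, and Thejaswini 2026). Gossner and Tomala (2007) show that a team in a sequentially repeated game can build correlation from its observations of past play. In our setting nothing is observed.

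The closest analogue is parallel repetition of two-prover games. There the value is not multiplicative (Fortnow 1989), it decays exponentially (Raz 1998; Holenstein 2009), and the rate depends on the number of answers (Feige and Verbitsky 2002). Those theorems do not apply here: our teammates receive no questions, their opponent is strategic, and we measure the benefit of shared randomness, which is zero for provers. Our upper bounds use two tools from information theory. One is the strong functional representation lemma (Li and El Gamal 2018, sharpening Harsha et al. 2010). The other is the wringing technique of Dueck (1981) and Ahlswede (1982), which Noorzad, Langberg, and Effros (2021) use to study weakly cooperating encoders.

**Original contributions** First, we determine, up to polylogarithmic factors in the number of adversary actions, the largest saving per copy that parallel play can give a team of fixed size. We also give conditions under which the price must compound. Second, for games that are symmetric in the adversary's actions, we find the threshold above which the price cannot be amortized to a constant, and a quadratic law in terms of the teammates' number of actions. All proofs are in the Appendices.

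## Preliminaries

A game $G$ has a team $T=\{1,\dots,t\}$ with $t\ge2$ and an adversary $n=t+1$. Each teammate's action set $A_i$ has at most $m\ge2$ elements, and the adversary's set $A_n$ has $r\ge2$ elements. Under a joint action $a\in A_T=\prod_{i\in T}A_i$ and an action $c\in A_n$, the team receives $U(a,c)\in[0,1]$, which we read as a probability of success. The adversary receives $-U(a,c)$.

A *profile* $s=(s_1,\dots,s_t)$ consists of independent mixed strategies. The Team-maxmin and Correlated-team maxmin values are
$$v_M(G)=\max_s\min_c U(s,c),\qquad v_C(G)=\max_{p\in\Delta(A_T)}\min_c U(p,c).$$
We assume that each $c$ has some $a$ with $U(a,c)>0$, so both values are positive. Then $\mathrm{PoU}(G)=v_C(G)/v_M(G)$. A *minmax strategy* is a distribution $\tau$ on $A_n$ with $U(a,\tau)\le v_C$ for all $a$.

Some optimal correlated strategy uses at most $r$ joint actions. Hence Theorem 3 of Basilico et al. (2017), applied on its support, gives $\mathrm{PoU}\le\min\{m,r\}^{t-1}$.

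In the *parallel repetition* $G^k$, every player chooses a vector of $k$ actions, and the team receives
$$U^k(a,c)=\prod_{j=1}^kU(a^j,c^j).$$
Playing the copies independently shows that $v_C(G^k)=v_C(G)^k$ and $v_M(G^{k+\ell})\ge v_M(G^k)\,v_M(G^\ell)$. By Fekete's lemma, $v_M(G^k)^{1/k}$ converges to its supremum, which we call $v_\infty(G)$.

**Definition 1.** The *amortized Price of Uncorrelation* is
$$\mathrm{PoU}_\infty(G)=\frac{v_C(G)}{v_\infty(G)}=\lim_{k\to\infty}\mathrm{PoU}(G^k)^{1/k}=\inf_k\mathrm{PoU}(G^k)^{1/k}.$$

Thus $1\le\mathrm{PoU}_\infty\le\mathrm{PoU}$. The ratio $\mathrm{PoU}/\mathrm{PoU}_\infty=v_\infty/v_M$ is the saving per copy.

Logarithms are in base 2, and $\Lambda=1+\log r$. The letter $K$ denotes a positive constant that depends only on $t$ and may change between occurrences. Constants in $O(\cdot)$ and $\Omega(\cdot)$ also depend only on $t$.

## Single-game and amortized prices

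The saving is governed by the exponent
$$\gamma(t)=\max_{d\in\{1,\dots,t\}}\Big(t-\frac{d-1}{2}-\frac td\Big).$$
It satisfies $t-\sqrt{2t}\le\gamma(t)\le t-\sqrt{2t}+\frac12$. We begin with games in which a large price disappears entirely.

**Theorem 1.** *For every $t\ge2$ and infinitely many $r$, there is a game with $m=r^{O(\log r)}$ and three payoff values such that*
$$\mathrm{PoU}(G)\ge r^{\gamma(t)}/\Lambda^K\qquad\text{and}\qquad\mathrm{PoU}_\infty(G)=1 .$$
*In fact, $\mathrm{PoU}(G^k)\le\kappa k^{2t}$ for all $k$, where $\kappa$ depends on $G$. The bound $\mathrm{PoU}/\mathrm{PoU}_\infty\ge r^{\gamma(t)}/\Lambda^K$ can also be attained with binary payoffs.*

The mechanism is easiest to see with two teammates. The adversary picks two symbols from an alphabet of size $q$, and each teammate has to match one of them. An action is essentially a vertex carrying $k$ symbols, together with a pointer to the symbol being played. The two vertices must be adjacent in a random graph.

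Small sets of vertices span few edges. So, in a single game, covering all $q^2$ pairs forces one teammate to spread over about $q^2$ actions and the other over about $q$. The value is about $q^{-3}$ rather than $q^{-2}$. In $k$ copies, each teammate draws one vertex and uses a different symbol of it in each copy. Adjacency then has to be paid for only once.

No game does substantially better.

**Theorem 2.** *Every game satisfies*
$$\mathrm{PoU}(G)\le\Lambda^K\,r^{\gamma(t)}\,\mathrm{PoU}_\infty(G).$$
*Equivalently, $v_M(G^k)\le\big(\Lambda^Kr^{\gamma(t)}\,v_M(G)\big)^k$ for every $k$.*

The bound does not depend on $m$. The single-game bound of Basilico et al. would give the exponent $t-1$ in place of $\gamma(t)$. With three players, Theorems 1 and 2 say that parallel play can save a factor of about $\sqrt r$ per copy and no more.

The teammates in Theorem 1 have more actions than the adversary. For large teams, most of the effect survives without this feature.

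**Theorem 3.** *For every $t\ge2$ and infinitely many $m$, there is a game in which all players have exactly $m$ actions, $\mathrm{PoU}(G)\ge m^{t-2\sqrt t}/(\log m)^K$, and $\mathrm{PoU}_\infty(G)=1$.*

In the format of Basilico et al., the largest price that can vanish under amortization is therefore $m^{n-\Theta(\sqrt n)}$ for large $n$, against a worst case of $m^{n-2}$. We do not determine the constant in front of $\sqrt n$.

Exact disappearance does require degeneracy.

**Theorem 4.** *Suppose that the team's optimal correlated strategy is unique, or that the adversary has a fully mixed minmax strategy. If $\mathrm{PoU}(G)>1$, then $\mathrm{PoU}_\infty(G)>1$. Hence $\mathrm{PoU}(G^k)$ grows exponentially in $k$.*

Uniqueness holds for generic payoffs (Bohnenblust, Karlin, and Shapley 1950). Theorem 1 shows that the hypothesis cannot be dropped.

## Games that are symmetric in the adversary's actions

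The games of Theorems 1 and 3 give the adversary one special action. We now consider games in which all her actions look alike, as they do in the worst-case instance of Basilico et al.

**Definition 2.** A *symmetry* is a tuple of permutations, one of each action set, that preserves $U$. A game is *adversary-symmetric* if, for all $c,c'\in A_n$, some symmetry sends $c$ to $c'$.

**Theorem 5.** *For every $t\ge2$ there are adversary-symmetric games with binary payoffs of each of the following kinds.*

*(a) For infinitely many $r$, a game with $\mathrm{PoU}\ge r^{(t-1)/2}/\Lambda^K$ and $\mathrm{PoU}_\infty\le1+K/\log r$.*

*(b) For every integer $k\ge1$ and infinitely many $m$, a game with $r\le m$, $\mathrm{PoU}\ge m^{1/(Kk)}$, and $\mathrm{PoU}_\infty\le m^{K/k^2}$.*

Each kind is matched by an upper bound.

**Theorem 6.** *Every adversary-symmetric game satisfies*

*(a) $\mathrm{PoU}\le\Lambda^K\,r^{(t-1)/2}\,\mathrm{PoU}_\infty^{(t+1)/2}$;*

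*(b) $\log\mathrm{PoU}\le K\sqrt{\log m\cdot\log\mathrm{PoU}_\infty}+K\log\Lambda$.*

Parts (a) identify a threshold. Up to polylogarithmic factors, a price as large as the square root of the worst case $r^{t-1}$ can be amortized to almost 1, and no larger price can be amortized to a constant. The table compares the exponents of $r$.

| Players $n$ | 3 | 4 | 5 | 6 | 7 | 11 |
|---|---|---|---|---|---|---|
| Worst-case PoU | 1 | 2 | 3 | 4 | 5 | 9 |
| Worst case with bounded $\mathrm{PoU}_\infty$ | 1/2 | 1 | 5/3 | 7/3 | 3 | 6 |
| The same, adversary-symmetric | 1/2 | 1 | 3/2 | 2 | 5/2 | 9/2 |

Parts (b) give the quadratic law. Fix $\alpha>0$. If an adversary-symmetric game has $r\le m$ and $\mathrm{PoU}\ge m^\alpha$, and $m$ is large enough, then $\mathrm{PoU}_\infty\ge m^{\alpha^2/K}$. Theorem 5(b) shows that $\alpha^2$ is the right order as $\alpha\to0$. Theorem 6(b) also shows that the teammates in Theorem 5(a) must have superpolynomially many actions.

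## Conclusions

A team can make up for much of its lack of correlation by playing several games together. We found the exact exponent of this saving in terms of the adversary's number of actions, and two tight laws for adversary-symmetric games.

Two questions remain. One is the exact exponent when all players have equally many actions. The other is the sharp growth rate in Theorem 4 when PoU is close to 1.

## References

Ahlswede, R. 1982. An elementary proof of the strong converse theorem for the multiple-access channel. *J. Combin. Inform. System Sci.* 7.

Basilico, N.; Celli, A.; De Nittis, G.; and Gatti, N. 2017. Team-maxmin equilibrium: efficiency bounds and algorithms. In *AAAI*. arXiv:1611.06134.

Bohnenblust, H. F.; Karlin, S.; and Shapley, L. S. 1950. Solutions of discrete, two-person games. In *Contributions to the Theory of Games I*.

Brice, L.; Henzinger, T. A.; and Thejaswini, K. S. 2026. Dicey games: shared sources of randomness in distributed systems. arXiv:2601.18303.

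Celli, A., and Gatti, N. 2018. Computational results for extensive-form adversarial team games. In *AAAI*.

Dueck, G. 1981. The strong converse of the coding theorem for the multiple-access channel. *J. Combin. Inform. System Sci.* 6.

Erdős, P. 1959. Graph theory and probability. *Canad. J. Math.* 11.

Feige, U., and Verbitsky, O. 2002. Error reduction by parallel repetition—a negative result. *Combinatorica* 22.

Fortnow, L. 1989. *Complexity-Theoretic Aspects of Interactive Proof Systems*. Ph.D. thesis, MIT.

Fredman, M. L., and Komlós, J. 1984. On the size of separating systems and families of perfect hash functions. *SIAM J. Algebraic Discrete Methods* 5.

Gossner, O., and Tomala, T. 2007. Secret correlation in repeated games with imperfect monitoring. *Math. Oper. Res.* 32.

Han, T. S. 1978. Nonnegative entropy measures of multivariate symmetric correlations. *Information and Control* 36.

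Harsha, P.; Jain, R.; McAllester, D.; and Radhakrishnan, J. 2010. The communication complexity of correlation. *IEEE Trans. Inf. Theory* 56.

Holenstein, T. 2009. Parallel repetition: simplification and the no-signaling case. *Theory of Computing* 5.

Li, C. T., and El Gamal, A. 2018. Strong functional representation lemma and applications to coding theorems. *IEEE Trans. Inf. Theory* 64.

Noorzad, P.; Langberg, M.; and Effros, M. 2021. Negligible cooperation: contrasting the maximal- and average-error cases. *IEEE Trans. Inf. Theory* 67.

Orzech, E., and Rinard, M. 2023. Correlated vs. uncorrelated randomness in adversarial congestion team games. arXiv:2308.08047.

Raz, R. 1998. A parallel repetition theorem. *SIAM J. Comput.* 27.

Schulman, L. J., and Vazirani, U. V. 2019. The duality gap for two-team zero-sum games. *Games Econ. Behav.* 115.

von Stengel, B., and Koller, D. 1997. Team-maxmin equilibria. *Games Econ. Behav.* 21.

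# Appendices

## A. Auxiliary lemmas

All random variables take finitely many values. We write $H$, $I$ and $D$ for entropy, mutual information and relative entropy. For $Y=(Y_1,\dots,Y_t)$, the total correlation is $\mathrm{TC}(Y)=\sum_iH(Y_i)-H(Y)\ge0$. It cannot increase when each $Y_i$ is replaced by a function of $Y_i$. We use three known facts.

**(F1)** (Li and El Gamal 2018, Theorem 1 and its conditional form.) Any joint law of $(C,V,Y)$ can be realized with $Y$ a function of $(C,V,Z)$, where $Z$ is independent of $(C,V)$ and
$$H(Y\mid V,Z)\le I(Y;C\mid V)+\log\big(I(Y;C\mid V)+1\big)+4 .$$
When $C\in A_n$, the last two terms sum to at most $\eta:=4+\log\Lambda\le5\log\Lambda$.

**(F2)** (Han 1978.) The average of $H(Y_S\mid C)$ over the $u$-element sets $S\subseteq T$ is at least $\frac utH(Y\mid C)$.

**(F3)** If $C^1,\dots,C^k$ are independent, then $\sum_jI(V;C^j)\le I(V;C^1,\dots,C^k)$ for every $V$.

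### From many copies to one

For a distribution $\nu$ on $A_n$, define
$$L(\nu)=\max_s\ \mathbb E_{c\sim\nu}\log U(s,c).$$

**Lemma 1.** *We have $\log v_M\ge\inf_\nu L(\nu)-K\log\Lambda$. In an adversary-symmetric game, the uniform distribution attains the infimum and is a minmax strategy.*

*Proof.* Put $V=2^{\inf_\nu L(\nu)}$. Say that a profile $s$ *covers* $c$ if $U(s,c)\ge V/2$.

Call $c$ *easy* if some joint action $a^c$ has $U(a^c,c)\ge r^tV$. Let each teammate independently choose a uniformly random easy $c$ and play her part of $a^c$. This single profile covers all easy actions.

Let $R$ be a nonempty set of non-easy actions, and let $s$ attain $L$ for the uniform distribution on $R$. If $s$ covers a fraction $x$ of $R$, then
$$0\le\mathbb E\log\big(U(s,c)/V\big)\le x\,t\log r-(1-x).$$
Hence $x\ge1/(1+t\log r)$. Repeating this on the uncovered actions, we cover all of $A_n$ with $N=O(\Lambda^2)$ profiles. If each teammate plays the average of her $N$ strategies, the team receives at least $N^{-t}V/2$ against every action.

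For the second claim, let $\sigma$ be uniform in the group of symmetries. Then $U(\sigma s,c)=U(s,\sigma^{-1}c)$, and $\sigma^{-1}c$ is uniform for each $c$. Averaging over $\sigma$ shows that the uniform distribution minimizes $L$. The group average of a minmax strategy is uniform and is again a minmax strategy. ∎

Fix $\nu$, $k$, and an optimal profile $s$ of $G^k$. Let $C=(C^1,\dots,C^k)$ have independent coordinates with law $\nu$, and draw an array $X=(X_i^j)$ according to
$$\Pr(X=a\mid C=c)=\frac{s(a)\,U^k(a,c)}{U^k(s,c)},\qquad\text{where } s(a)=\prod_is_i(a_i).$$
The row $X_i$ is the action vector of teammate $i$, and the column $X^j$ is the joint action in copy $j$. Set
$$w=\tfrac1k\,\mathbb E\log U^k(X,C),\qquad\iota=\tfrac1kI(X;C),\qquad\zeta=\tfrac1k\mathrm{TC}(X_1,\dots,X_t),$$
and let $\delta_k=\frac1k\log\mathrm{PoU}(G^k)$. Note that $\iota\le\log r$.

**Lemma 2.** *We have*
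$$w-\iota-\zeta\ \ge\ \tfrac1k\log v_M(G^k)=\log v_C-\delta_k. \tag{1}$$
*If $\nu$ is a minmax strategy, then $\zeta\le\delta_k$.*

*Proof.* By the definition of $X$,
$$\log U^k(s,C)=\log U^k(X,C)+\sum_i\log s_i(X_i)-\log\Pr(X\mid C).$$
The left side is at least $\log v_M(G^k)$. Take expectations, and use $\mathbb E\log s_i(X_i)\le-H(X_i)$ and $\sum_iH(X_i)-H(X\mid C)=k(\iota+\zeta)$. This gives (1).

If $\nu$ is a minmax strategy, Jensen's inequality conditional on $X$ gives
$$k(w-\iota)=\mathbb E\log\frac{\nu^k(C)\,U^k(X,C)}{\Pr(C\mid X)}\le\mathbb E\log\sum_c\nu^k(c)\,U^k(X,c)\le k\log v_C.$$
Together with (1), this yields $\zeta\le\delta_k$. ∎

**Lemma 3.** *We have*
$$L(\nu)\ge w-\sum_{u=1}^t\min\Big\{\log r,\ \frac ut(\iota+\zeta)\Big\}-t^2\eta .$$

*Proof.* *One copy and one order.* Fix $j$ and an order of the teammates. Write $Y_1,\dots,Y_t$ for the entries of $X^j$ in this order, and $\tilde C=C^j$. We generate $Y_1,\dots,Y_t$ successively by (F1), as Li and El Gamal do for multiple description coding. This gives $Z=(Z_1,\dots,Z_t)$, independent of $\tilde C$, with
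$$H(Y_u\mid Y_{<u},Z_u)\le I(Y_u;\tilde C\mid Y_{<u})+\eta .$$
By the chain rule,
$$H(Y_u\mid Z)\le H(Y_{\le u}\mid Z)\le I(Y_{\le u};\tilde C)+u\eta .$$

Let $s_u^z$ be the law of $Y_u$ given $Z=z$. Payoffs are nonnegative, so $U(s^Z,\tilde C)\ge U(Y,\tilde C)\prod_us_u^Z(Y_u)$. Since $Z$ and $\tilde C$ are independent,
$$L(\nu)\ge\mathbb E\log U(s^Z,\tilde C)\ge\mathbb E\log U(Y,\tilde C)-\sum_uI(Y_{\le u};\tilde C)-t^2\eta. \tag{2}$$

*Averaging.* For $S\subseteq T$, (F3) gives
$$\sum_jI(X_S^j;C^j)\le I(X_S;C)\le\sum_{i\in S}H(X_i)-H(X_S\mid C).$$
By (F2), the average of the right side over all $S$ of size $u$ is at most $\frac ut\,k(\iota+\zeta)$. Also, each $I(X_S^j;C^j)$ is at most $\log r$. Averaging (2) over $j$ and over the orders proves the lemma. ∎

The next lemma adapts the wringing argument of Dueck and Ahlswede.

**Lemma 4.** *Let $\tau$ be a minmax strategy and $1\le\ell<k$. There are jointly distributed $W$ and $\tilde C\sim\tau$, and a profile $s^\omega$ of $G$ for each value $\omega$ of $W$, such that*
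$$I(W;\tilde C)\le\frac{t\ell\log m}{k-\ell},\qquad \mathbb E\log U(s^W,\tilde C)-I(W;\tilde C)\ge\log v_C-\frac{k\delta_k}{\ell}.$$

*Proof.* Take $\nu=\tau$. Independently of $(X,C)$, choose a uniformly random ordering $j_1,\dots,j_k$ of the copies and a uniform $h\in\{1,\dots,\ell\}$. Let $P=\{j_1,\dots,j_{h-1}\}$, $Y=X^{j_h}$ and $\tilde C=C^{j_h}$. Let $W$ consist of the ordering, $h$, and the columns $X^P$. Then $\mathbb E\log U(Y,\tilde C)=w$, and $\tilde C$ is independent of the ordering and $h$.

*Information about $\tilde C$.* Given $P$, the index $j_h$ is uniform outside $P$, and $H(X^P)\le t\ell\log m$. So (F3) gives the first claim. Since $j_h$ is uniform overall, (F3) also gives
$$I(Y,W;\tilde C)\le\tfrac1k\sum_jI(X;C^j)\le\iota .$$

*Remaining correlation.* Fix the ordering. By the chain rule, and because conditioning reduces entropy,
$$\sum_{h=1}^\ell\mathrm{TC}\big(X^{j_h}\mid X^{j_1},\dots,X^{j_{h-1}}\big)\le\sum_iH\big(X_i^{j_1},\dots,X_i^{j_\ell}\big)-H\big(X^{j_1},\dots,X^{j_\ell}\big)\le k\zeta .$$
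Hence $\mathrm{TC}(Y\mid W)\le k\zeta/\ell$.

*The profiles.* Let $s_i^\omega$ be the law of $Y_i$ given $W=\omega$. By Jensen's inequality conditional on $(W,\tilde C)$,
$$\mathbb E\log U(s^W,\tilde C)\ge\mathbb E\log\frac{s^W(Y)\,U(Y,\tilde C)}{\Pr(Y\mid W,\tilde C)}=w-\mathrm{TC}(Y\mid W)-I(Y;\tilde C\mid W).$$
After subtracting $I(W;\tilde C)$, the right side is at least $w-\iota-k\zeta/\ell$. By Lemma 2, this is at least
$$\log v_C-\delta_k-(k/\ell-1)\zeta\ \ge\ \log v_C-k\delta_k/\ell. \qquad∎$$

### The game instances

The main construction combines Reed–Solomon codes with random hypergraphs that are sparse on small sets, in the tradition of Erdős (1959).

**Lemma 5.** *Let $2\le d\le t$ and $k\ge1$, let $q\ge t$ be prime, and put $r=q^d$. There is an adversary-symmetric game with binary payoffs and $r$ adversary actions such that*

1. *each teammate has $m$ actions, where $\max\{r,r^{k/d}\}\le m\le r^{k/d}(kr)^K$;*
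2. *$v_C(G)=1/r$;*
3. *$v_M(G^k)\ge r^{-tk/d}(kr)^{-K}$;*
4. *$v_M(G)\le(Kk\log r)^t\,r^{-t+(d-1)/2}$.*

*Proof.* The adversary's actions are the polynomials $c$ of degree less than $d$ over $\mathbb F_q$. We regard $1,\dots,t$ as distinct elements of $\mathbb F_q$. Prescribing $c(i)$ at $u\le d$ of these points leaves exactly $q^{d-u}$ polynomials.

*Random hypergraphs.* Set
$$\pi=\tfrac12(tr)^{-t},\qquad M=\big\lceil\pi^{-2^t}\ln(2r^k)\big\rceil,\qquad\lambda=\big\lceil\log(2^{t+2}\,t\,q^kM)\big\rceil .$$
Then $M\le(kr)^K$ and $\lambda\le Kk\log r$. Let $V_1,\dots,V_t$ be disjoint copies of $\mathbb F_q^k\times\{1,\dots,M\}$. For every $S\subseteq T$ with $|S|\ge2$, form $E_S\subseteq\prod_{i\in S}V_i$ by including each tuple independently with probability $\pi$. Call $v\in\prod_iV_i$ *admissible* if $v_S\in E_S$ for all such $S$. We need two properties.

- **(P1)** For all polynomials $c^1,\dots,c^k$ in $A_n$, there is an $h$ for which the tuple with entries $v_i=\big((c^1(i),\dots,c^k(i)),h\big)$ is admissible.
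- **(P2)** For all $S$ and all $B_i\subseteq V_i$ with $b=\sum_{i\in S}|B_i|\le tr$, we have $|E_S\cap\prod_{i\in S}B_i|\le\lambda b$.

In (P1), the values of $h$ succeed independently, each with probability at least $\pi^{2^t}$. So (P1) fails with probability at most $r^k\exp(-M\pi^{2^t})\le1/2$.

In (P2), a given box contains at most $(tr)^t$ tuples. It therefore contains at least $\lambda b$ edges with probability at most $((tr)^t\pi)^{\lambda b}=2^{-\lambda b}$. There are at most $2^t(tq^kM)^b$ boxes of total size $b$. So (P2) fails with probability at most $2^t\sum_{b\ge1}2^{-(t+2)b}<1/3$. Fix hypergraphs with both properties.

*The game.* An action of teammate $i$ is a triple $(v_i,j,g)$, where $v_i=(x,h)\in V_i$, $j\in\{1,\dots,k\}$, and $g$ is a polynomial of degree less than $d$. Its *label* is $x^j+g(i)$. A joint action *beats* $c$ if:

- all teammates use the same pair $(j,g)$;
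- $(v_1,\dots,v_t)$ is admissible;
- the label of each teammate $i$ equals $c(i)$.

The payoff is 1 in this case and 0 otherwise. Adding one polynomial to $c$ and to every $g$ is a symmetry, so the game is adversary-symmetric. Claim 1 follows from $m=q^kMkr$. Each joint action beats at most one $c$, and by (P1) each $c$ is beaten. This gives claim 2.

*Value of $k$ copies.* Teammate $i$ draws $v_i$ uniformly and plays $(v_i,j,0)$ in copy $j$. By (P1), the team wins all copies with probability at least $(q^kM)^{-t}$. This gives claim 3.

*Value of one copy.* There is an optimal profile $s$ whose supports all have size at most $r$. Indeed, with the others fixed, a teammate faces a matrix game with $r$ columns, and we can replace the strategies one at a time by optimal ones with support at most $r$.

For $|S|\ge2$, let $\mathcal E_S$ be the set of action tuples $(a_i)_{i\in S}$ that have a common pair $(j,g)$ and satisfy $v_S\in E_S$. Let $\mathcal E_{\{i\}}=A_i$. Summing (P2) over the pairs $(j,g)$ gives
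$$\Big|\mathcal E_S\cap\prod_{i\in S}B_i\Big|\le\lambda\sum_{i\in S}|B_i|\qquad\text{whenever }B_i\subseteq\operatorname{supp}s_i. \tag{3}$$
This is trivially true for $|S|=1$ as well.

Put $\beta=2^{t+1}t\lambda$. Call a joint action $a$ *heavy* if there is an $S$ with $1\le|S|\le d$ and $s_i(a_i)\ge\beta q^{-|S|}$ for all $i\in S$. Fix such an $S$, of size $u$. Each teammate has at most $q^u/\beta$ actions of probability at least $\beta q^{-u}$. By (3), these form at most $\lambda tq^u/\beta$ tuples of $\mathcal E_S$. The labels of each tuple agree with $q^{d-u}$ polynomials. Summing over $S$, heavy joint actions beat at most $2^t\lambda tr/\beta=r/2$ polynomials.

Now let $a$ be a joint action that is not heavy. The $u$-th largest of the numbers $s_i(a_i)$ is less than $\beta q^{-\min\{u,d\}}$. Hence
$$\prod_is_i(a_i)\le\beta^{t-1}\,q^{-\sum_{u<t}\min\{u,d\}}\,\min_is_i(a_i).$$
Moreover, by (3),
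$$\sum_{a\in\mathcal E_T}\min_is_i(a_i)=\int_0^1\big|\{a\in\mathcal E_T:s_i(a_i)>y\ \ \forall i\}\big|\,dy\le\lambda\sum_i\int_0^1\big|\{a_i:s_i(a_i)>y\}\big|\,dy=\lambda t .$$

Sum $U(s,c)$ over the polynomials, at least $r/2$ in number, that no heavy joint action beats. Each joint action contributes at most once, and only if it lies in $\mathcal E_T$. Therefore
$$\tfrac r2\,v_M(G)\le\lambda t\,\beta^{t-1}\,q^{-\sum_{u<t}\min\{u,d\}}.$$
Since $r=q^{\min\{t,d\}}$ and $\sum_{u\le t}\min\{u,d\}=d\big(t-\frac{d-1}2\big)$, claim 4 follows. ∎

The last lemma turns any saving into a price that vanishes exactly. It uses perfect hash families (Fredman and Komlós 1984).

**Lemma 6.** *Obtain $G^+$ from $G$ by giving the adversary a new action, against which every joint action earns $\theta=3^{-t}v_\infty(G)$. Then*
$$\mathrm{PoU}(G^+)\ge3^{-t}\,\frac{v_\infty(G)}{v_M(G)},$$
*and there is a $\kappa$, depending on $G$, with $\mathrm{PoU}((G^+)^k)\le\kappa k^{2t}$ for all $k$. In particular, $\mathrm{PoU}_\infty(G^+)=1$.*

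*Proof.* We have $v_C(G^+)=\theta$ and $v_M(G^+)\le v_M(G)$, which gives the first claim.

Let $1\le\ell\le k$. A random map $\{1,\dots,k\}\to\{1,\dots,\ell\}$ is injective on a given $\ell$-set with probability $\ell!/\ell^\ell\ge e^{-\ell}$. Among $\lceil ke^\ell\rceil$ independent maps, none is injective on that set with probability at most $e^{-k}$. There are at most $2^k$ sets. Hence some family $\Phi_\ell$ of at most $2ke^\ell$ maps contains an injective map for every $\ell$-set.

In $(G^+)^k$, each teammate independently picks a uniform $\ell\in\{1,\dots,k\}$ and a uniform $\phi\in\Phi_\ell$. She draws $(a^1,\dots,a^\ell)$ from her part of a fixed optimal profile of $G^\ell$, and plays $a^{\phi(j)}$ in copy $j$.

Suppose that the adversary uses old actions in exactly $\ell\ge1$ copies, and fix $\phi\in\Phi_\ell$ injective on them. All teammates pick this $(\ell,\phi)$ with probability at least $(2k^2e^\ell)^{-t}$. So the payoff is at least
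$$(2k^2e^\ell)^{-t}\,v_M(G^\ell)\,\theta^{k-\ell}=(2k^2)^{-t}\,\theta^k\cdot\frac{v_M(G^\ell)}{(e^t\theta)^\ell}.$$
The last fraction is bounded below by a positive constant independent of $\ell$, because $e^t\theta<v_\infty(G)$. If $\ell=0$, the payoff is $\theta^k$. Since $v_C((G^+)^k)=\theta^k$, the lemma follows. ∎

## B. Proofs of the Theorems

**Proof of Theorem 1.** Let $d$ attain $\gamma(t)$. The value $d=1$ gives 0 and $d=2$ gives $(t-1)/2$, so $d\ge2$. Apply Lemma 5 with $k=\lceil\log r\rceil$. Then $m=r^{O(\log r)}$, and
$$v_\infty\ge v_M(G^k)^{1/k}\ge r^{-t/d}/K,\qquad v_M\le\Lambda^K\,r^{-t+(d-1)/2}.$$
This binary game has $v_\infty/v_M\ge r^{\gamma(t)}/\Lambda^K$. Lemma 6 gives the remaining claims, at the cost of one more adversary action and one more payoff value. ∎

**Proof of Theorem 2.** For $x\ge0$, let $\psi(x)=\sum_{u=1}^t\min\{1,ux\}-tx$. This function is piecewise linear, with breakpoints $1/d$ for $d=1,\dots,t$. It vanishes at 0 and decreases for $x\ge1$. Moreover,
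$$\psi(1/d)=t-\frac{d-1}2-\frac td .$$
Hence $\psi\le\gamma(t)$.

Apply this at $x=(\iota+\zeta)/(t\log r)$. Lemmas 3 and 2 give, for every $\nu$ and $k$,
$$L(\nu)\ge w-\iota-\zeta-\gamma(t)\log r-t^2\eta\ge\tfrac1k\log v_M(G^k)-\gamma(t)\log r-t^2\eta .$$
By Lemma 1, $v_M(G^k)^{1/k}\le\Lambda^Kr^{\gamma(t)}v_M(G)$. Taking the supremum over $k$ completes the proof. ∎

**Proof of Theorem 3.** Let $k=\lceil\sqrt t\rceil$, let $q$ be a large integer, and write $[q]=\{1,\dots,q\}$.

*A random map.* Choose a map $f:[q]^k\to[q]^t$ uniformly at random. Consider a box $B=(B_i)_{i\in S}$ with $\emptyset\ne S\subseteq T$ and nonempty $B_i\subseteq[q]$, and let $b=\sum_i|B_i|$. Let $N(B)$ count the $\mathbf c\in[q]^k$ with $f(\mathbf c)_i\in B_i$ for all $i\in S$. It is binomial with mean
$$\mu(B)=q^k\prod_{i\in S}\frac{|B_i|}q .$$
The Chernoff bound gives $\Pr(N(B)\ge y)\le2^{-y}$ for $y\ge6\mu(B)$. There are at most $2^t(tq)^b$ boxes of total size $b$. With $\lambda=\log(2^{t+2}tq)$, a union bound therefore lets us fix an $f$ such that
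$$N(B)\le\max\{6\mu(B),\lambda b\}\quad\text{for all boxes }B. \tag{4}$$

*The game.* Teammate $i$ chooses $(y_i,j)\in[q]\times\{1,\dots,k\}$, and the adversary chooses $c\in[q]$. The payoff is 1 if all teammates use the same $j$ and $(y_1,\dots,y_t)=f(\mathbf c)$ for some $\mathbf c$ whose $j$-th coordinate is $c$. Otherwise it is 0. If teammate $i$ draws $y_i$ uniformly and plays $(y_i,j)$ in copy $j$, the team wins $G^k$ with probability at least $q^{-t}$. So $v_\infty\ge q^{-t/k}$.

*Value of one copy.* Fix a profile $s$, and put $Q=k(\log q+2)^t$ and $\beta=4Q\lambda t$. For each $i$ and $j$, and each integer $h\ge0$ with $2^h\le q/\beta$, define the *class*
$$B_i^{j,h}=\{y:2^{-h-1}<s_i(y,j)\le2^{-h}\}.$$
It has at most $2^{h+1}\le2q/\beta$ elements. A value $y$ lying in no class has $s_i(y,j)\le\beta/q$.

The *type* of a pair $(j,\mathbf c)$ records $j$, the set $S$ of teammates for whom $f(\mathbf c)_i$ lies in a class, and those classes. There are at most $Q$ types. Each type with $S\ne\emptyset$ defines a box $B$. Call the type *small* if $N(B)\le\lambda b$. A small type contains at most $2\lambda tq/\beta=q/(2Q)$ pairs. Discard the $j$-th coordinate of $\mathbf c$ for every pair $(j,\mathbf c)$ of a small type. At least $q/2$ adversary actions remain.

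By (4), any other type contains at most $6q^k\prod_{i\in S}(2^{h_i+1}/q)$ pairs, and this is also true when $S=\emptyset$. For each of its pairs,
$$\prod_is_i(f(\mathbf c)_i,j)\le(\beta/q)^{t-|S|}\prod_{i\in S}2^{-h_i}.$$
The type thus contributes at most $6\beta^tq^{k-t}$ to the sum of $U(s,c)$ over the remaining actions. It follows that $v_M\le12Q\beta^tq^{k-1-t}$.

*The price.* Since $t+1-k-t/k\ge t-2\sqrt t$, we get $v_\infty/v_M\ge q^{t-2\sqrt t}/(\log q)^K$. Apply Lemma 6. Then duplicate adversary actions until there are $m=kq$ of them, which changes none of the values. ∎

**Proof of Theorem 4.** Suppose that $\mathrm{PoU}_\infty=1$, so that $\delta_k\to0$. Let $\tau$ be a minmax strategy of maximal support.

*A profile that is optimal on the support of $\tau$.* Apply Lemma 4, for large $k$, with $\ell=1+\lceil k\sqrt{\delta_k}\rceil$. Then $\ell/k\to0$ and $k\delta_k/\ell\to0$. Let $\rho_W$ be the law of $\tilde C$ given $W$. For a profile $s$, define $\mu_s(c)=\tau(c)U(s,c)/v_C$. This has total mass at most 1, so $D(\rho\,\|\,\mu_s)\ge0$ for every distribution $\rho$, with equality only if $\rho=\mu_s$. Lemma 4 gives
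$$\mathbb E\,D(\rho_W\|\tau)=I(W;\tilde C)\to0,$$
$$\mathbb E\,D(\rho_W\|\mu_{s^W})=I(W;\tilde C)+\log v_C-\mathbb E\log U(s^W,\tilde C)\to0 .$$
For each $k$, choose a value of $W$ that minimizes the sum of the two divergences. By compactness and lower semicontinuity of $D$, a limit point $s$ of the corresponding profiles has $\mu_s=\tau$. That is, $U(s,c)=v_C$ for all $c\in\operatorname{supp}\tau$.

*Case 1: some minmax strategy is fully mixed.* Then $\tau$ is fully mixed and $s$ guarantees $v_C$. So $\mathrm{PoU}=1$.

*Case 2: the optimal correlated strategy $p$ is unique.* We use strict complementarity for matrix games (Bohnenblust, Karlin, and Shapley 1950): an action used by no minmax strategy gives the team more than $v_C$ against some optimal correlated strategy. Hence $U(p,c)>v_C$ for all $c\notin\operatorname{supp}\tau$. For small $\varepsilon>0$, the correlated strategy $(1-\varepsilon)p+\varepsilon s$ is then optimal. Uniqueness forces $s=p$, so again $\mathrm{PoU}=1$.

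Exponential growth follows from $\mathrm{PoU}(G^k)\ge\mathrm{PoU}_\infty(G)^k$. ∎

**Proof of Theorem 5.** Lemma 5 with $d=t$ gives
$$\mathrm{PoU}(G)\ge\frac{r^{(t-1)/2}}{(Kk\log r)^t},\qquad\mathrm{PoU}_\infty(G)\le(kr)^{K/k}.$$

For (a), take $k=\lceil\log^2r\rceil$.

For (b), fix $k$ and let $q\to\infty$. Eventually $\mathrm{PoU}\ge r^{1/4}$ and $\mathrm{PoU}_\infty\le r^{K/k}$. Claim 1 of Lemma 5 gives $r\le m$ and $r^{k/t}\le m\le r^{Kk}$, and the stated bounds follow. ∎

**Proof of Theorem 6.** Let $\tau$ be the uniform distribution. By Lemma 1, it is a minmax strategy and
$$\log\mathrm{PoU}\le\log v_C-L(\tau)+K\log\Lambda. \tag{5}$$
Write $\delta=\log\mathrm{PoU}_\infty=\lim_k\delta_k$.

*Part (a).* Lemmas 3 and 2, together with $\iota\le\log r$, give
$$L(\tau)\ge w-\frac{t+1}2(\iota+\zeta)-t^2\eta\ge\log v_C-\delta_k-\frac{t-1}2(\log r+\delta_k)-t^2\eta .$$
Let $k\to\infty$ and use (5).

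*Part (b).* Take $W$, $\tilde C$ and $s^\omega$ from Lemma 4. By (F1), we can realize $W$ as a function of $(\tilde C,Z)$, with $Z$ independent of $\tilde C$ and $H(W\mid Z)\le I(W;\tilde C)+\eta$. Define
$$\bar s_i^{\,z}=\sum_\omega\Pr(W=\omega\mid Z=z)\,s_i^\omega .$$
Then $U(\bar s^{\,Z},\tilde C)\ge\Pr(W\mid Z)^t\,U(s^W,\tilde C)$. Therefore
$$L(\tau)\ge\mathbb E\log U(s^W,\tilde C)-t\,I(W;\tilde C)-t\eta\ge\log v_C-\frac{k\delta_k}{\ell}-\frac{t^2\ell\log m}{k-\ell}-t\eta .$$
Let $k\to\infty$ with $\ell/k\to x\in(0,1/2]$. By (5),
$$\log\mathrm{PoU}\le\frac\delta x+2t^2x\log m+K\log\Lambda .$$
If $\delta=0$, let $x\to0$. Otherwise take $x=\sqrt{\delta/(4t\log m)}$, which is at most $1/2$ because $\delta\le(t-1)\log m$. ∎
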